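\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\def\RR{\mathbb{R}}
\def\cR{\mathcal{R}}
\def\cQ{\mathcal{Q}}
\def\cD{\mathcal{D}}
\def\cB{\mathcal{B}}
\def\cA{\mathcal{A}}
\begin{document}

\title{The number of maximum likelihood points for 4-states-triplets under Jukes-Cantor and MC when rates vary across sites}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the rooted tree with three leaves, under the Jukes--Cantor model and a molecular clock (MC), Alonso and \'Alvarez showed that the likelihood has a unique maximum when the data lie in a certain polyhedral region. We ask how far this extends when the rates of the sites are drawn from a fixed distribution. Given any data satisfying three strict inequalities that the model itself satisfies, and any $N=2,3,\dots,\infty$, we construct a discrete rate distribution, depending on the data, for which the likelihood has exactly $N$ global maxima. All of them have finite positive branch lengths. On the region of Alonso and \'Alvarez (with non-identical sister sequences), uniqueness holds for every distribution of positive rates exactly on one facet. It holds on the whole region for gamma rates of any shape, and for invariable sites if infinite branches are allowed. On an explicit open subset it fails for a suitable combination of these two models. No proof uses a computer.
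\end{abstract}

\section{The 4-states triplets under Jukes-Cantor with variable rates, and the result of Alonso-\'Alvarez (2026)}

Consider an alignment of three DNA sequences and the rooted tree $((1,2),3)$. Under the Jukes--Cantor model the likelihood depends on the alignment only through four proportions of sites:
\begin{itemize}
\item $f_0$: the three nucleotides agree;
\item $f_{12}$: leaves 1 and 2 differ, and one of them agrees with leaf 3;
\item $f_3$: leaves 1 and 2 agree, and differ from leaf 3;
\item $f_4$: the three nucleotides are different.
\end{itemize}
We call $f=(f_0,f_{12},f_3,f_4)$ the data. Its entries add up to $1$.

Let $q_1,q_2,q_3$ be the lengths of the edges, the two edges at the root being counted as one, and put $x_i=e^{-4q_i}$. The clock means $q_1=q_2\le q_3$, so $(x_2,x_3)$ lies in the triangle $\cA=\{0\le x_3\le x_2\le1\}$. By \cite{CHS}, the four kinds of sites have probabilities $(A_0,6A_{12},3A_3,6A_4)/16$, where
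\begin{align*}
A_0&=1+3x_2^2+6x_2x_3+6x_2^2x_3, & A_{12}&=1-x_2^2+2x_2x_3-2x_2^2x_3,\\
A_3&=1+3x_2^2-2x_2x_3-2x_2^2x_3, & A_4&=1-x_2^2-2x_2x_3+2x_2^2x_3.
\end{align*}
Chor, Hendy and Snir \cite{CHS} asked whether the maximum likelihood (ML) point is unique. Alonso and \'Alvarez \cite{AA} showed, with the help of Maple, that it is unique and analytic in $f$ on their \emph{restricted admissible region}
\begin{equation}\label{region}
\cR:\qquad f_0\ge f_3\ge f_{12}+\tfrac23f_4,\qquad f_{12}\ge f_4\ge0,\qquad f_{12}>0 .
\end{equation}
They normalize the exponents $f_i$ of the likelihood differently, which affects neither the maxima nor these homogeneous inequalities. We have added $f_{12}>0$, which only excludes identical sister sequences.

In practice sites evolve at different speeds. The usual model multiplies all lengths, at each site, by a random rate $r\ge0$ with distribution $\mu$. \emph{Throughout the paper $\mu$ is held fixed and only the lengths are estimated.} Put
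\[
\varphi(x)=\int(1-e^{-rx})\,d\mu(r),\qquad \pi=\varphi(\infty)=1-\mu(\{0\})>0 .
\]
Rescaling the rates only rescales the lengths, so we do not normalize the mean of $\mu$. The standard choices are invariable sites, gamma rates of shape $\alpha>0$, and their combination:
\[
\mathrm{I}:\ \varphi=\pi(1-e^{-x}),\qquad
\Gamma:\ \varphi=1-(1+x)^{-\alpha},\qquad
\mathrm{I}+\Gamma:\ \varphi=\pi\bigl(1-(1+x)^{-\alpha}\bigr).
\]

We use the variables $s=4q_1$ and $t=4(q_1+q_3)$, in the domain
\[
\Omega=\{(s,t):0<2s\le t<\infty\}.
\]
The age of the root is $t/(2s)$ times the age of the ancestor of 1 and 2. The interior of $\Omega$ consists of the trees with finite positive branch lengths. Set
\[
U=\varphi(2s),\quad V=\varphi(t),\quad W=\varphi(s+t),\quad Y=\frac{V+W}2,\quad E=2(W-V),\quad \rho=\frac EU .
\]
Averaging the probabilities over $r$, as in \cite{SSH}, gives
\begin{equation}\label{model}
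A_0=16-3U-12Y,\quad A_{12}=U+E,\quad A_3=4Y-3U,\quad A_4=U-E .
\end{equation}
Since $\varphi$ is increasing and strictly concave, $0<U<Y<\pi$ and $0<\rho<1$ on $\Omega$. The pair $z=(U,Y)$ is a system of analytic coordinates on $\Omega$: $U$ determines $s$, and then $Y$ increases with $t$. In particular the lengths are identifiable. Up to a constant, the log-likelihood per site is
\[
h=f_0\ln A_0+f_{12}\ln A_{12}+f_3\ln A_3+f_4\ln A_4 .
\]

For two states the probabilities involve only $U$ and $V$, so variable rates amount to a change of coordinates. Accordingly, Chor, Hendy and Penny \cite{CHP} extended Yang's solution of the two-state triplet \cite{Yang} to general rate distributions. We show that for four states, where $W$ appears, the situation is very different.
\begin{itemize}
\item For all data satisfying the inequalities \eqref{natural} below, and every $2\le N\le\infty$, some $\mu$ gives exactly $N$ global maxima (Theorem \ref{main}).
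\item For $f\in\cR$, the maximum is unique under $\Gamma$, and under I if infinite lengths are allowed (Theorem \ref{unique}). It is unique for every $\mu$ on $(0,\infty)$ if and only if $f_{12}=f_4$ (Corollary \ref{facet}).
\item For each $f$ in an explicit open subset of $\cR$, some $\mathrm I+\Gamma$ model has at least two global maxima (Theorem \ref{IG}).
\end{itemize}

Several maxima were known for two states on four leaves without a clock \cite{Steel,CHHP}, and for one edge of a large tree under the Kimura model \cite{DM}. Rate distributions have been tailored before to show that \emph{different} distributions can make trees or dates indistinguishable \cite{SSH,EW}. Numerical difficulties in estimating $\alpha$ and $\pi$ together are reported in \cite{NHM}. Our examples have three leaves, a clock, a single rate distribution and identifiable lengths.

\section{Rate distributions with any number of ML points}

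In this section we assume only that
\begin{equation}\label{natural}
f_{12}>f_4\ge0,\qquad f_{12}+f_4<4f_3,\qquad f_3<3f_0 .
\end{equation}
These inequalities hold for every $f\in\cR$ with $f_{12}\ne f_4$. They also hold for the probabilities of the model at every point of $\Omega$ and for every $\mu$, where they read $E>0$, $U<Y$ and $Y<1$.

\begin{theorem}\label{main}
Let $f$ satisfy \eqref{natural} and let $N\in\{2,3,\dots\}\cup\{\infty\}$. There is a discrete rate distribution $\mu$ for which $h$ has exactly $N$ global maxima in $\Omega$ (countably many if $N=\infty$). They are interior points with negative definite Hessian. If $N$ is finite, all the rates are positive and there are at most $N+C(f)$ of them, where $C(f)$ depends only on $f$.
\end{theorem}

Each class in a sequence of slower and slower sites will create one peak. To make the heights equal we use the Poincar\'e--Miranda theorem.

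\begin{theorem}[\cite{Miranda}]\label{miranda}
Let $H_1,\dots,H_n$ be continuous functions of $\omega\in[a,b]^n$. Suppose that $H_j\ge0$ whenever $\omega_j=a$ and $H_j\le0$ whenever $\omega_j=b$. Then the $H_j$ have a common zero.
\end{theorem}

\subsection{The part of the likelihood that does not depend on the rates}

By \eqref{model} we have $h=G(z)+g(\rho)$, where
\begin{align*}
G(z)&=f_0\ln A_0+f_3\ln A_3+(f_{12}+f_4)\ln U,\\
g(\rho)&=f_{12}\ln(1+\rho)+f_4\ln(1-\rho)=(f_{12}-f_4)\rho+O(\rho^2).
\end{align*}
The function $G$ is defined on $\{0<U\le Y\le1\}$ and does not involve $\mu$. Put
\begin{equation}\label{stars}
U^*=\tfrac43(f_{12}+f_4),\quad Y^*=f_{12}+f_4+\tfrac43f_3,\quad \nu=f_{12}+f_4+\tfrac{16}9f_3-(Y^*)^2 .
\end{equation}
By \eqref{natural}, $0<U^*<Y^*<1$. Write $z^*=(U^*,Y^*)$ and $G^*=G(z^*)$.

\begin{lemma}\label{lemG}
{\rm(i)} $G$ has its maximum at $z^*$, and $G(z)=G^*-\cQ(z-z^*)+O(|z-z^*|^3)$, where $\cQ$ is a positive definite quadratic form with $\min_\xi\cQ(\xi,\eta)=\eta^2/(2\nu)$.

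{\rm(ii)} There are $c,C>0$, depending only on $f$, such that for every $\mu$ and every point of $\Omega$,
\[
h-G^*+c|z-z^*|^2\le f_{12}\,\rho,\qquad\text{and}\qquad h\ge G^*\ \Longrightarrow\ |z-z^*|^2\le CE .
\]
\end{lemma}

\begin{proof}
(i) The numbers $A_0/16$, $3A_3/16$, $3U/4$ are affine in $z$ and add up to $1$. Up to a constant, $G$ is their trinomial log-likelihood for the frequencies $(n_1,n_2,n_3)=(f_0,f_3,f_{12}+f_4)$. It is largest when they equal the $n_i$, that is, at $z^*$. If they equal $n_i+\delta_i$, then $\cQ=\frac12\sum\delta_i^2/n_i$. With $(c_1,c_2,c_3)=(0,\frac43,1)$ we have $Y-Y^*=\sum(c_i-Y^*)\delta_i$ and $\sum n_i(c_i-Y^*)^2=\nu$. The Cauchy--Schwarz inequality gives $(Y-Y^*)^2\le2\nu\cQ$. Equality holds for $\delta_i$ proportional to $n_i(c_i-Y^*)$, and these numbers add up to $0$.

(ii) Since $A_0,A_3\le16$, the function $G$ is strongly concave, so $G\le G^*-c|z-z^*|^2$. Also $g(\rho)\le f_{12}\rho$. This proves the first inequality. Finally $h\le\ln16+f_{12}\ln(2U)$, so $U$ is bounded away from $0$ where $h\ge G^*$.
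\end{proof}

\subsection{Construction of the rate distribution}

\noindent\textbf{Proof of Theorem \ref{main}.}

\smallskip
\noindent\textsc{First step: the classes of sites.}
Suppose that $\mu$ is discrete, that each positive rate has weight at most $1/M$, and that any two positive rates differ by a factor of at least $2$. Since $s\le t/2$, the intervals $[rt,r(s+t)]$ are disjoint for different positive rates $r$. Hence
\begin{equation}\label{smallE}
E=2\sum_r\mu(\{r\})\bigl(e^{-rt}-e^{-r(s+t)}\bigr)\le 2/M .
\end{equation}
Put $b=(U^*+Y^*)/2$ and $\delta=(Y^*-U^*)/4$, and note that $V=Y-E/4$. By Lemma \ref{lemG} we can fix an integer $M=M(f)\ge2$ such that, for all these $\mu$,
\begin{equation}\label{rough}
h\ge G^*\quad\Longrightarrow\quad U^*/2\le U\le b-\delta\quad\text{and}\quad V\ge b+\delta .
\end{equation}
Define $\varphi_0$, $s^*$, $\kappa$ and $\omega^*$ by
\[
\varphi_0(x)=\frac bM\sum_{i=0}^{M-1}(1-e^{-2^ix}),\quad \varphi_0(2s^*)=U^*,\quad
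\kappa=\frac{2(f_{12}-f_4)s^*}{U^*},\quad \omega^*=\frac{\kappa\nu}2 .
\]
Here $\kappa>0$ because $f_{12}>f_4$.

Let $J=N-1$, so that $J=\infty$ if $N=\infty$. The index $j$ runs over the integers with $1\le j\le J$. Let $\lambda>0$ be small and let $\omega_j\in[\omega^*/2,3\omega^*/2]$ be free parameters. Put $T_0=(Y^*-b)/M$, $T_j=\omega_j\lambda^j$ and $T_\infty=0$. The distribution $\mu$ has the following classes:
\[
\begin{array}{l|l|l}
\text{class}&\text{rate}&\text{weight}\\ \hline
\text{fast}&2^i\quad(0\le i<M)&b/M\\
\text{middle}&2^i\lambda\quad(1\le i<M)&T_0\\
\text{slow}&\lambda^j&w_j=T_{j-1}-T_j\\
\text{invariable}&0&1-Y^*+T_J
\end{array}
\]
The weights add up to $1$, and \eqref{smallE} holds for small $\lambda$. We have
\[
\psi(x):=Y^*-\varphi(x)=T_J+\sum_{r>0}\mu(\{r\})e^{-rx}>0 .
\]

In the next two steps, constants $c,C>0$ and the symbols $O,o$ (as $\lambda\to0$) are uniform in $J$, $j$ and $\omega$. For small $\lambda$ we have $c\lambda^{j-1}\le w_j\le C\lambda^{j-1}$. Moreover $\sum_{l\ge1}\lambda^{-2l}\exp(-\lambda^{-l})=o(\lambda^2)$. So for every complex $t$ with $\lambda^j\operatorname{Re}t\ge1$,
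\begin{equation}\label{faster}
\sum_{1\le i<j}w_i|e^{-\lambda^it}|=o(\lambda^j),\qquad
\sum_{1\le i<j}\lambda^iw_i|e^{-\lambda^it}|=o(\lambda^{2j+1}).
\end{equation}
To each $j$ we attach the coordinates
\[
\xi=\lambda^{-j}(U-U^*),\qquad \eta=\lambda^{-j}w_je^{-\lambda^jt}.
\]
Given $C_0>1$, let $\cB=[-C_0,C_0]\times[1/C_0,C_0]$. Let $\cB_j$ be the set of $(s,t)$ whose $j$-th coordinates lie in $\cB$.

\medskip
\noindent\textsc{Second step: where the likelihood can be large.}

\smallskip
\noindent\textbf{CLAIM.} \emph{There is $C_0$ such that, for small $\lambda$, every point of $\Omega$ with $h\ge G^*$ is interior to some $\cB_j$.}

\smallskip
Take such a point. We have $\varphi_0(2s)\le U\le2^Ms$ and $V\le b+2^M\lambda t$. So \eqref{rough} gives $c\le s\le C$ and $\lambda t\ge c$. Also $E\le2s\varphi'(t)$ and $Y^*-Y\ge\psi(t)/2$. Writing $\psi$ for $\psi(t)$, Lemma \ref{lemG} gives
\begin{equation}\label{key}
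(U-U^*)^2+\psi^2\le C\varphi'(t)=C\sum_r\mu(\{r\})\,re^{-rt}.
\end{equation}
We show that all classes but one contribute $o(\psi^2)$ to this sum.

Since $\lambda t\ge c$, the sum is $O(\lambda)$. Thus $w_1e^{-\lambda t}\le\psi\le C\sqrt\lambda$, and so $\lambda t\ge1$. The function $re^{-rt}$ decreases for $r\ge1/t$. Hence the fast and middle classes contribute at most $2\lambda e^{-2\lambda t}\le C\lambda\psi^2$. The slow classes contribute at most $\lambda\psi$, so $\psi\le C\lambda$. As $\psi>T_J$, there is an index $j$, $1\le j\le J$, with
\[
\lambda^{j+1/2}<\psi\le\lambda^{j-1/2}.
\]
From $w_je^{-\lambda^jt}\le\psi$ we get $\lambda^jt\ge1$. By \eqref{faster}, the slow classes $i<j$ contribute $o(\psi^2)$. The slow classes $i>j$ contribute at most $\lambda^{j+1}\psi\le\sqrt\lambda\,\psi^2$. Absorbing these terms in \eqref{key}, we obtain
\[
\lambda^{2j}\xi^2+\psi^2\le C\lambda^{2j}\eta .
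\]
Since $\psi\ge\lambda^j\eta$, this gives $\eta\le C$ and $|\xi|\le C$. Since $\psi^2>\lambda^{2j+1}$, it also gives $\eta\ge c\lambda$. Therefore $e^{-\lambda^jt}\ge c\lambda^2$ and $\lambda^{j+1}t=o(1)$. But then $\psi\ge T_je^{-\lambda^{j+1}t}\ge c\lambda^j$, and the same inequality gives $\eta\ge c$. This proves the claim, which remains true if $C_0$ is enlarged.

\medskip
\noindent\textsc{Third step: one peak in each box.}
Consider the strictly concave quadratic function
\[
F_j(\xi,\eta)=\kappa\eta-\cQ(\xi,-\eta-\omega_j).
\]
Its maximum over $\xi$ is $\kappa\eta-(\eta+\omega_j)^2/(2\nu)$. So $F_j$ is largest at a point with $\eta=2\omega^*-\omega_j\ge\omega^*/2$, and
\begin{equation}\label{height}
\max F_j=\kappa(\omega^*-\omega_j).
\end{equation}
Fix $C_0$ so large that this point is interior to $\cB$ for every allowed $\omega_j$. We prove that
\begin{equation}\label{blowup}
\lambda^{-2j}(h-G^*)-F_j\longrightarrow0\quad\text{in }C^2(\cB)\quad\text{as }\lambda\to0,
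\end{equation}
uniformly in $j$ and $\omega$. By Cauchy's estimates it suffices to prove uniform convergence on a fixed small complex neighbourhood of $\cB$.

Near $2s^*$ in $\mathbb C$ we have $\varphi\to\varphi_0$ uniformly, and $\varphi_0'(2s^*)\ne0$. So $s$ and $t$ are holomorphic functions of $(\xi,\eta)$, with
\begin{equation}\label{st}
s=s^*+o(1),\qquad \lambda^jt=\ln\frac{w_j}{\lambda^j\eta}=\ln\frac1\lambda+O(1).
\end{equation}
In particular $|e^{-\lambda t}|=O(\lambda^j)$ and $\lambda^{j+1}t=o(1)$. Using \eqref{faster} and $|1-e^{-rs}|\le r|s|$, the contributions of the classes are as follows:
\[
\begin{array}{l|l|l}
&\text{to }\psi(t)&\text{to }E/2=\psi(t)-\psi(s+t)\\ \hline
\text{fast and middle}&O(\lambda^{2j})&O(\lambda^{2j+1})\\
\text{slow, }i<j&o(\lambda^j)&o(\lambda^{2j+1})\\
\text{slow, }i=j&\lambda^j\eta&\lambda^{2j}(s^*\eta+o(1))\\
\text{slow, }i>j,\text{ and the term }T_J&\lambda^j(\omega_j+o(1))&O(\lambda^{2j+1})
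\end{array}
\]
Since $Y-Y^*=-\psi(t)+E/4$, it follows that
\[
z-z^*=\lambda^j\bigl(\xi,\,-\eta-\omega_j+o(1)\bigr),\qquad \rho=\lambda^{2j}\bigl(2s^*\eta/U^*+o(1)\bigr).
\]
Substituting in $h=G(z)+g(\rho)$ proves \eqref{blowup}.

Now fix a small $\lambda$. By \eqref{st}, the boxes $\cB_j$ are disjoint and interior to $\Omega$. By \eqref{blowup}, $h$ has negative definite Hessian on $\cB_j$ in the coordinates $(\xi,\eta)$, and its maximum on $\cB_j$ is attained at a single interior point. Call this maximum value $G^*+H_j(\omega)$. The series for $\varphi$ converges uniformly, so $H_j$ is continuous for the product topology. By \eqref{height},
\begin{equation}\label{signs}
H_j>0\ \text{ if }\omega_j=\omega^*/2,\qquad H_j<0\ \text{ if }\omega_j=3\omega^*/2 .
\end{equation}

\medskip
\noindent\textsc{Fourth step: equal heights.}
Let $N=\infty$. Apply Theorem \ref{miranda} to $\omega_1,\dots,\omega_n$, with the other parameters frozen. It shows that the nested compact sets $\{H_1=\dots=H_n=0\}$ are not empty, so they have a common point $\omega$. For this $\omega$, the claim shows that $h\le G^*$ on $\Omega$. Equality holds at exactly one point of each $\cB_j$, and nowhere else.

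Let $N$ be finite. Replace the invariable class by $M$ classes of equal weight, with rates $2^i\varepsilon$ for $0\le i<M$. Let $h_\varepsilon$ be the new log-likelihood; $\varphi$ still refers to the old distribution. The limits below, as $\varepsilon\to0$, are uniform in $\omega$. On each $\cB_j$ we have $h_\varepsilon\to h$ in $C^2$. So $h_\varepsilon$ has a single maximum there, interior and nondegenerate. Its value is $G^*+H_j^\varepsilon$, with $H_j^\varepsilon\to H_j$.

Fix a closed disc $\cD$ centred at $z^*$ and contained in $(0,b)\times(Y^*-T_J,1)$ for every $\omega$. In the variables $(s,\tilde t\,)=(s,\varepsilon t)$, the new $(U,Y,E)$ converges in $C^2$, on compact subsets of $(0,\infty)^2$, to
\[
\Bigl(\varphi(2s),\ \ Y^*-T_J+\frac{1-Y^*+T_J}{b}\,\varphi_0(\tilde t\,),\ \ 0\Bigr).
\]
The first two components give a diffeomorphism onto an open rectangle containing $\cD$. Hence, for small $\varepsilon$, the points of $\cD$ are interior points of $\Omega$ with $t$ of order $1/\varepsilon$, and $h_\varepsilon\to G$ in $C^2(\cD)$. So $h_\varepsilon$ has a single maximum on $\cD$. It is interior, nondegenerate and outside the boxes. Its value is $G^*+H_0^\varepsilon$, with $H_0^\varepsilon\to0$. Moreover $H_0^\varepsilon>0$, because $h_\varepsilon(z^*)=G^*+g(\rho)$ with $\rho$ small and positive.

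We check that $h_\varepsilon<G^*$ outside $\cD$ and the boxes. The bounds \eqref{smallE} and \eqref{rough} still hold. So a point with $h_\varepsilon\ge G^*$ has $c\le s\le C$, and therefore $E\le C(e^{-\lambda^Jt}+\varepsilon)$. By Lemma \ref{lemG} there is $t_0$ such that, for small $\varepsilon$, the point lies in $\cD$ if $t\ge t_0$. If $t\le t_0$ it lies in a box, by the claim and uniform convergence on a compact set.

Finally, for small $\varepsilon$ the continuous functions $H_j^\varepsilon-H_0^\varepsilon$ have the signs \eqref{signs}. At a common zero, given by Theorem \ref{miranda}, there are exactly $J+1=N$ global maxima. The number of rates is $N+3M-2$. \qed

\section{Uniqueness of the ML for gamma rates and for invariable sites}

\begin{theorem}\label{unique}
Let $f\in\cR$.
\begin{itemize}
\item[{\rm(a)}] Suppose that $\mu$ is a gamma distribution, or that $f_{12}=f_4$ and $\mu$ is any distribution on $(0,\infty)$. Then $h$ has exactly one local maximum in $\Omega$. It is the global maximum, it is interior and nondegenerate, and it depends analytically on $f$.
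\item[{\rm(b)}] Under the model {\rm I}, with any $0<\pi\le1$, the likelihood has exactly one local maximum in the closed triangle $\cA$. Points with $x_3=0$, that is, infinite lengths, are allowed here.
\end{itemize}
\end{theorem}

Together with Theorem \ref{main}, this identifies the data for which uniqueness does not depend on the rates.

\begin{corollary}\label{facet}
Let $f\in\cR$. The function $h$ has a unique global maximum in $\Omega$ for every rate distribution on $(0,\infty)$ if and only if $f_{12}=f_4$.
\end{corollary}

As in \cite{AA}, we study the gradient near the boundary and the Hessian at the critical points; see also \cite{MSS} for this strategy. The case of equal rates is the theorem of \cite{AA}, which we do not use. Our topological tool is a form of the classical mountain pass argument.

\begin{lemma}\label{pass}
Let $K\subset\RR^2$ be convex and nonempty. Let $h$ be $C^1$ near $K$, with compact superlevel sets in $K$. Call $z\in K$ \emph{stationary} if $\nabla h(z)\cdot(z'-z)\le0$ for all $z'\in K$. If every stationary point is a strict local maximum on $K$, then there is exactly one stationary point.
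\end{lemma}

\begin{proof}
A global maximum exists and is stationary. Suppose that $z_1\ne z_2$ are stationary. Let $l$ be the supremum of the levels $l'$ such that $z_1,z_2$ lie in one component of $\{h\ge l'\}$. The intersection of these nested components is a compact connected set $S\subset\{h\ge l\}$ containing $z_1,z_2$. A strict local maximum in $S_0=S\cap\{h=l\}$ would be isolated in $S$. So $S_0$ has no stationary point.

A partition of unity now gives a continuous map $\chi:K\to K$ that fixes $z_1,z_2$ and satisfies $\nabla h(z)\cdot(\chi(z)-z)>0$ on $S_0$. For small $\varepsilon>0$, the map $z\mapsto z+\varepsilon(\chi(z)-z)$ sends $S$ to a compact connected subset of $\{h>l\}$ containing $z_1,z_2$. This contradicts the choice of $l$.
\end{proof}

\subsection{The gradient of $h$ near the boundary}

In the coordinates $(U,Y)$ we have $\Omega=\{0<U<\pi,\ Y_{\min}(U)\le Y<\pi\}$, where $Y_{\min}=(\varphi(2s)+\varphi(3s))/2$. The function $Y_{\min}$ is increasing, and $Y_{\min}<5U/4$ by concavity. Put $Q=A_3/U>1$. The condition $Q\ge2$ means $Y\ge5U/4$, so $Q<2$ on the side $t=2s$.

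Let $p_U\ge p_V>p_W>0$ be the values of $\varphi'$ at $2s$, $t$, $s+t$, and set
\[
\theta=\frac{p_V-p_W}{p_V+p_W},\qquad P=\frac{p_V+p_W}{2p_U},\qquad \gamma=\frac{p_V}{p_U},
\]
\[
\sigma=(1-\theta^2)P=(1-\theta)\gamma,\qquad \tau=\sigma+\theta .
\]
Since $\varphi'$ is convex and decreasing, $E\le2sPp_U$ and $U>2sp_U$. Hence
\begin{equation}\label{order}
0<\rho\le 2sp_UP/U<P<\gamma\le\tau\le1 .
\end{equation}
The relation $dW/p_W=dV/p_V+dU/(2p_U)$, with $W=Y+E/4$ and $V=Y-E/4$, gives
\begin{equation}\label{dE}
dE=\sigma\,dU-4\theta\,dY .
\end{equation}
Write $\ell_i=f_i/A_i$ and $\Lambda=\ell_{12}-\ell_4$. Then
\begin{equation}\label{grad}
\tfrac14\partial_Yh=\ell_3-3\ell_0-\theta\Lambda,\qquad
\tfrac14\partial_Yh-\partial_Uh=4\ell_3-(1+\tau)\ell_{12}-(1-\tau)\ell_4 .
\end{equation}
Since $f_{12}\ge f_4$, we also have
\begin{equation}\label{Lam}
-U\Lambda\le f_4k,\qquad\text{where }k=\frac{2\rho}{1-\rho^2}.
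\end{equation}

Under the model I we have $\theta=(1-x_2)/(1+x_2)$ with $x_2=\sqrt{1-U/\pi}$, and $E=4\theta(\pi-Y)$. So $h$ extends analytically across the side $\{Y=\pi,\ 0<U<\pi\}$. Our formulas hold there by continuity, with $\rho=P=0$, $\tau=\theta<1$ and $\Lambda\ge0$. For the model I, Lemma \ref{boundary}(i) and Proposition \ref{hessian} include this side.

\begin{lemma}\label{boundary}
Let $f\in\cR$ and let $\mu$ be arbitrary.

{\rm(i)} Where $Q\le2$ we have $\partial_Yh>4\partial_Uh$. That is, $h$ increases in the direction $(-4,1)$.

{\rm(ii)} If $\pi=1$, there is $Y_1<1$ such that $\partial_Yh<0$ wherever $Q\ge2$ and $Y\ge Y_1$.
\end{lemma}

\begin{proof}
(i) Multiplied by $U$, the second expression in \eqref{grad} is
\[
\frac{4f_3}Q-f_{12}\frac{1+\tau}{1+\rho}-f_4\frac{1-\tau}{1-\rho}>2f_3-2f_{12}-f_4\ge0 .
\]
(ii) Let $Y\to1$ with $U\le4/5$. Then $s$ stays bounded and $t\to\infty$ uniformly, so $p_U$ is bounded below and $\rho<\gamma\to0$. Since $\varphi'$ is log-convex, $|\varphi''(t)|/\varphi'(t)$ stays bounded. From $\theta\le s|\varphi''(t)|/\varphi'(t)$ and $U>2sp_U$ we see that $\theta/U$ stays bounded. By \eqref{Lam}, $\limsup(-\theta\Lambda)\le0$. On the other hand, $A_0=A_3+16(1-Y)\le2A_3$ for $Y$ near $1$. Then $\ell_3-3\ell_0\le-f_3/(2A_3)\le-f_3/8$.
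\end{proof}

\subsection{Study of the Hessian of $h$ at the critical points}

\begin{proposition}\label{hessian}
Let $f\in\cR$. The Hessian of $h$ at a critical point is negative definite in each of the following cases: {\rm(i)} $\Lambda<0$ at that point, and $\mu$ is arbitrary; {\rm(ii)} the model is {\rm I}; {\rm(iii)} the model is $\Gamma$.
\end{proposition}

\noindent\textbf{Proof.} Dots denote derivatives along a straight line of the $(U,Y)$-plane through the point. Put
\[
B_i=\dot A_i/A_i,\qquad X=\dot U/U,\qquad Z=4\dot Y/U=3X+QB_3 .
\]
The numbers $B_0$ and $B_3$ do not both vanish, and
\begin{equation}\label{hdd}
\ddot h=-\sum_if_iB_i^2+\Lambda\ddot E .
\end{equation}
Let $r_U,r_V,r_W$ be the values of $-\varphi''/\varphi'$ at $2s$, $t$, $s+t$. By log-convexity this function is non-increasing, so $r_U\ge r_V\ge r_W>0$. From $\ddot U=\ddot Y=0$ we get
\[
\ddot s=2r_U\dot s^2,\qquad -\frac{\ddot E}{4p_V}=\ddot t-r_V\dot t^2,\qquad \frac{\ddot E}{4p_W}=\ddot s+\ddot t-r_W(\dot s+\dot t)^2 .
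\]
Therefore
\begin{equation}\label{Edd}
\ddot E=2\sigma p_U\bigl[2r_U\dot s^2+r_V\dot t^2-r_W(\dot s+\dot t)^2\bigr]\ \ge\ 2\sigma p_Ur_W(\dot s^2-2\dot s\dot t).
\end{equation}
Substituting $\dot s=UX/(2p_U)$ and $\dot t=UZ/(4Pp_U)-(1-\theta)\dot s/2$, we obtain
\begin{equation}\label{Elow}
\frac{\ddot E}U\ge m\bigl[(2-\theta)PX^2-XZ\bigr],\qquad m:=\frac{(1-\theta^2)r_WU}{2p_U},
\end{equation}
with equality for the model I. We need two bounds on $m$:
\begin{equation}\label{mb}
m\le\frac{2(1-P)}{Q-1},\qquad m\rho\le2\theta P .
\end{equation}
For the first, integrate $-\varphi''\ge r_W\varphi'$ from $2s$ to $t$ and from $2s$ to $s+t$, and take the mean. This gives $p_U(1-P)\ge r_W(Y-U)=r_WU(Q-1)/4$. For the second, combine $\rho U\le2sp_UP$ with $r_Ws\le\ln(p_V/p_W)=\ln\frac{1+\theta}{1-\theta}\le\frac{2\theta}{1-\theta^2}$.

\medskip
\noindent\textsc{First case: $\Lambda<0$.}
Here $f_4>0$. By \eqref{grad} and \eqref{order},
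\[
4\ell_3=\ell_{12}+\ell_4+\tau\Lambda\le\ell_{12}+\ell_4+\rho\Lambda=(f_{12}+f_4)/U .
\]
So $Q\ge4f_3/(f_{12}+f_4)\ge10/3$ by \eqref{region}. If $XZ\le0$, then $\ddot E\ge0$ and $\ddot h<0$. Otherwise we rescale the line so that $X=1$ and $Z>0$.

By \eqref{dE}, $\dot\rho=\sigma-\rho-\theta Z$. Since $B_{12}=1+\dot\rho/(1+\rho)$ and $B_4=1-\dot\rho/(1-\rho)$, we have $B_{12}^2+B_4^2\ge2-2k\dot\rho$. Using $f_3\ge\frac53f_4$, $f_{12}\ge f_4$, \eqref{Lam} and \eqref{Elow}, and then $\sigma\le P$ and \eqref{mb}, we find
\begin{align*}
-\ddot h/f_4&\ge\tfrac53B_3^2+2-k\bigl[2(\sigma-\rho)+(m-2\theta)Z\bigr]\\
&\ge\tfrac53B_3^2+2-2k(P-\rho)\Bigl[1+\frac{1-P}P\cdot\frac Z{Q-1}\Bigr].
\end{align*}
Now
\[
k(P-\rho)=\frac{2\rho}{1+\rho}\cdot\frac{P-\rho}{1-\rho}\le\frac{2P^2}{1+P},\qquad
\frac Z{Q-1}=\frac{3+QB_3}{Q-1}\le\frac{9+10|B_3|}7 .
\]
With $d=(1-P)/(1+P)>0$ this gives
\[
-\frac{\ddot h}{2f_4}\ge\frac56B_3^2+d\Bigl(1-\frac{4P}7-\frac{20P}7|B_3|\Bigr)\ge\frac56B_3^2-\frac{20Pd}7|B_3|+\frac{3d}7 .
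\]
The last quadratic has negative discriminant, because $P^2d\le P^2(1-P)\le\frac4{27}<\frac7{40}$. Hence $\ddot h<0$.

\medskip
In the remaining cases we may assume $0\le\Lambda\le\ell_{12}$. Put $n=\ell_3/\ell_{12}$ and $R=A_{12}/A_3$. From \eqref{grad} and $f_3\ge f_{12}$,
\begin{equation}\label{nR}
\frac{1+\gamma}4\le\frac{1+\tau}4\le n\le\frac12,\qquad \frac1Q\le R\le n .
\end{equation}

\noindent\textsc{Second case: the model I.}
By the equality in \eqref{Elow} and by \eqref{mb},
\[
\frac{\ddot E}U\le-m\bigl[3(1-P)X^2+QXB_3\bigr]\le\frac{mQ^2B_3^2}{12(1-P)}\le\frac{Q^2B_3^2}{6(Q-1)} .
\]
By \eqref{nR}, $\Lambda\ddot E\le f_3B_3^2/(6n(1-n))\le\frac89f_3B_3^2$. So $\ddot h<0$ by \eqref{hdd}.

\medskip
\noindent\textsc{Third case: the model $\Gamma$.}
Put $u=1-U$, $y=(1-V)/u$ and $\beta=1+1/\alpha$. Then $\gamma=y^\beta$ and $(1+2s)/(1+t)=\gamma/y$. From \eqref{model},
\begin{equation}\label{lin}
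A_3-A_{12}=4(V-U)=4u(1-y),\qquad A_0+3A_3=4+12u .
\end{equation}
In particular $4u(1-y)=A_3(1-R)$, so $y<1$.

We first locate the critical point. By \eqref{grad} we have $3\ell_0\le\ell_3$. Since $f_0\ge f_3$, this gives $A_0\ge3A_3$, that is, $A_3\le8u\zeta$ with $\zeta:=(1+3u)/(12u)$. On the other hand, $A_{12}\ge U$ gives $A_3\ge1+3u-4uy=4u(3\zeta-y)$. Hence $y\ge\zeta\ge\frac13$, and $A_0=48u\zeta-3A_3\le12u(y+\zeta)$. Finally $4u(3\zeta-1)=U\le RA_3\le8Ru\zeta$, so $\zeta\le1/(3-2R)$. Since $\frac{1-R}{3-2R}\le\frac13$ and $\frac{1-R}{(3-2R)^2}\le\frac18$, we conclude that
\begin{equation}\label{A0}
\tfrac13\le y<1,\qquad (1-R)\Bigl(\frac{A_0}{12u}\Bigr)^2\le(1-R)y^2+\frac{2y}3+\frac18 .
\end{equation}

We next bound $\ddot E$. Here $-\varphi''(x)/\varphi'(x)=(\alpha+1)/(1+x)$. In \eqref{Edd}, replace the denominator $1+s+t$ by the larger number $(\frac12+s)+(1+t)$. This shows that the bracket is at most
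\[
(\alpha+1)\frac{(1+2s)(1+t)}{(1+2s)+2(1+t)}\Bigl(\frac{2\dot s}{1+2s}-\frac{\dot t}{1+t}\Bigr)^2 .
\]
The two fractions inside the square equal $\dot U/(\alpha u)$ and $\dot V/(\alpha uy)$. With $\sigma\le\gamma$ and $p_U=\alpha u/(1+2s)$, we get
\[
\ddot E\le\frac{2\beta\gamma}{uy(2y+\gamma)}\,(\dot V-y\dot U)^2 .
\]
By \eqref{lin}, $4(\dot V-y\dot U)=y\dot A_3-\dot A_{12}-\frac13(1-y)\dot A_0$. So the Cauchy--Schwarz inequality gives $\Lambda\ddot E\le T\sum f_iB_i^2$, where
\[
T=\frac{\beta\gamma\,\ell_{12}}{8uy(2y+\gamma)}\Bigl[\frac{y^2A_3^2}{f_3}+\frac{A_{12}^2}{f_{12}}+\frac{(1-y)^2A_0^2}{9f_0}\Bigr].
\]
It remains to prove $T<1$. Using $f_0\ge f_3$ and $4u(1-y)=A_3(1-R)$,
\[
T\le\frac{\beta\gamma(1-y)}{2y(2y+\gamma)}\cdot\frac1n\Bigl[\frac{y^2+nR}{1-R}+(1-R)\Bigl(\frac{A_0}{12u}\Bigr)^2\Bigr].
\]
By \eqref{A0}, the last bracket is at most $2y^2+\frac{2y}3+\frac18+\frac{y^2R^2+nR}{1-R}$, and we may replace $R$ by $n$ in this bound. The inequality $\ln(1/y)\ge2(1-y)/(1+y)$ gives $\beta(1-y)\le\frac{1+y}2\ln(1/\gamma)$. Thus
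\begin{equation}\label{Phi}
T\le\frac{\gamma\ln(1/\gamma)}{2y+\gamma}\,\Phi(y,n),\quad
\Phi(y,n):=\frac{1+y}{4y}\Bigl[\frac{2y^2+\frac23y+\frac18}{n}+\frac{(1+y^2)\,n}{1-n}\Bigr].
\end{equation}
The Appendix shows that this bound is less than $1$ in the range given by \eqref{nR} and \eqref{A0}. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{unique}.}
(a) If $f_{12}=f_4$, then $\Lambda<0$ on $\Omega$. So under either hypothesis every critical point is a nondegenerate local maximum. For $Y_1\le Y_0<1$ consider the triangle
\[
K=\{U>0,\ 5U/4\le Y\le Y_0\}.
\]
The superlevel sets of $h$ in $K$ are compact, because $h\to-\infty$ as $U\to0$. By Lemma \ref{boundary}, no boundary point is stationary. Indeed, $h$ increases in the direction $(-4,1)$ on the side $Q=2$, in the direction $(0,-1)$ on the side $Y=Y_0$, and in the direction $(-1,0)$ at their common corner. Lemma \ref{pass} gives exactly one critical point $z_0$ in $K$, and it maximizes $h$ on $K$. Letting $Y_0\to1$, the same holds on $\{Q\ge2\}$.

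Starting from a point of $\Omega$ with $Q<2$, move in the direction $(-4,1)$. The path stays in $\Omega$ and $h$ increases, so the point is not a local maximum. The path either reaches $Q=2$ or tends to a point $(U_1,1)$ with $U_1\ge\frac45$. In the second case $E\to0$, so $h$ tends to
\[
G(U_1,1)=(f_0+f_3)\ln(4-3U_1)+(f_{12}+f_4)\ln U_1 .
\]
This expression decreases for $U_1\ge\frac45$, since $f_0+f_3\ge f_{12}+f_4$. Its value at $\frac45$ is a limit of values of $h$ on $Q=2$, and so is at most $h(z_0)$. Thus $z_0$ is the global maximum and the only local one. Analyticity follows from the implicit function theorem.

(b) The likelihood vanishes exactly on the side $x_2=1$ of $\cA$. The rest of $\cA$ corresponds homeomorphically to $\Omega\cup\{Y=\pi,\ 0<U\le\pi\}$. On $Y=\pi$ we have $h=G$, which is strictly concave in $U$.

Take $K$ as above, with $Y_0=\pi$. Critical points in $K$ are strict local maxima by Proposition \ref{hessian}. By Lemma \ref{boundary}(i), any other stationary point lies on the side $Y=\pi$, and it maximizes $h$ on that side of $K$. It also has $\partial_Yh>0$; at the corner this is because $\partial_Yh>4\partial_Uh\ge0$. So it is a strict local maximum on $K$. By Lemma \ref{pass}, $K$ has a single stationary point $z_0$, and a local maximum on $\cA$ that lies in $K$ must be $z_0$.

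By Lemma \ref{boundary}(i), a local maximum outside $K$ lies on $Y=\pi$. It is then the unique maximizer of $G(\cdot,\pi)$ on $(0,\pi]$, and has $U>4\pi/5$. In that case $\partial_Yh>4\partial_Uh>0$ at the corner of $K$. So the corner is $z_0$, and it is not a local maximum on $\cA$. Hence there is at most one local maximum, and by compactness there is one. \qed

\section{Failure of uniqueness for invariable sites plus gamma rates}

Each of the models I and $\Gamma$ preserves uniqueness on $\cR$, but their combination does not.

\begin{theorem}\label{IG}
Let $f\in\cR$ satisfy, in the notation \eqref{stars},
\begin{equation}\label{cond}
2\nu(f_{12}-f_4)>Y^*(Y^*-U^*).
\end{equation}
Then there are $\alpha,\pi\in(0,1)$ such that, under the model $\mathrm I+\Gamma$, the function $h$ has at least two global maxima, both in the interior of $\Omega$.
\end{theorem}

For example, $f=(88,5,6,1)/100$ is interior to $\cR$. It has $U^*=0.08$, $Y^*=0.14$ and $\nu>0.147$. The left side of \eqref{cond} exceeds $0.011$, and the right side is $0.0084$.

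\begin{proof}
Condition \eqref{cond} forces $f_{12}>f_4$, so Lemma \ref{lemG} applies. First take $\alpha=1$ and $\pi=Y^*$. Then $\varphi(x)=\pi x/(1+x)$, which gives
\[
\rho=\frac{(\pi-V)(\pi-W)}{\pi(\pi-U)}=\frac{(1+o(1))(Y^*-Y)^2}{Y^*(Y^*-U^*)}\qquad\text{as }z\to z^* .
\]
At $z^*$ we have $Q=4f_3/(f_{12}+f_4)>2$, so all nearby points with $Y<\pi$ belong to $\Omega$. Approach $z^*$ along the line on which $\cQ(z-z^*)=(Y-Y^*)^2/(2\nu)$. There
\[
h-G^*=\Bigl(\frac{f_{12}-f_4}{Y^*(Y^*-U^*)}-\frac1{2\nu}+o(1)\Bigr)(Y^*-Y)^2 ,
\]
which is positive near $z^*$ by \eqref{cond}. By continuity at a fixed $(s,t)$, there are $\alpha_1<1$ and $\varepsilon>0$ such that $\sup h>G^*+\varepsilon$ for $\alpha=\alpha_1$ and all $\pi$ close to $Y^*$.

Let $\delta>0$ be small, let $\pi=Y^*+\delta$, and let $\cD$ be the closed disc of radius $\delta$ centred at $z^*$. On $\cD\cap\Omega$ we have $\pi-V\le2(\pi-Y)\le4\delta$. So for every $\alpha\le\alpha_1$,
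\[
0<\rho<\gamma=\Bigl(\frac{\pi-V}{\pi-U}\Bigr)^{1+1/\alpha}\le(C\delta)^{1+1/\alpha_1}=o(\delta^2).
\]
By Lemma \ref{lemG}(ii) we can fix $\delta$ such that, for all $\alpha\le\alpha_1$,
\begin{equation}\label{disc}
h(z^*)>G^*,\qquad h<G^*\text{ on }\partial\cD\cap\Omega,\qquad h<G^*+\varepsilon\text{ on }\cD\cap\Omega .
\end{equation}
Since $1+s+t\le\frac32(1+t)$, we have $E\le2(1-(2/3)^\alpha)$ on $\Omega$. By Lemma \ref{lemG}(ii) again, there is $\alpha_0\in(0,\alpha_1)$ such that $\{h\ge G^*\}\subset\cD$ for $\alpha=\alpha_0$.

Put $u=(1+2s)^{-\alpha}$ and $v=(1+t)^{-\alpha}$. Both $z$ and $e^h$ extend continuously to the compact set $\{\alpha_0\le\alpha\le\alpha_1,\ 0\le v\le u\le1\}$. On $u=1$ we have $e^h=0$. On the rest of $v=0$ we have $E=0$, so $h\le G^*$. By \eqref{disc}, for each $\alpha$ the global maxima therefore lie in $\Omega$ and avoid $\partial\cD$. By Lemma \ref{boundary}(i) they also avoid $t=2s$.

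Consider the set of $\alpha$ with a global maximum inside $\cD$, and the set of $\alpha$ with a global maximum outside $\cD$. Both sets are closed, and they cover $[\alpha_0,\alpha_1]$. The first contains $\alpha_0$ and the second contains $\alpha_1$. Hence they meet.
\end{proof}

\begin{remark}
In Theorems \ref{main} and \ref{IG}, the dependence on the data fails even to be continuous. Let $z_1$ be any global maximum, and let $f^{(1)}$ be the vector of probabilities of the model at $z_1$. By Gibbs' inequality, $z_1$ is the only global maximum for the data $(1-\varepsilon)f+\varepsilon f^{(1)}$, for every $0<\varepsilon\le1$. So every global maximum becomes the unique one after an arbitrarily small change of the data.

Theorem \ref{main} applies to real alignments. The human, mouse and rat sequences in \cite[Table 3 of the arXiv version]{CHS} give $f=(424,55,147,15)/641$, an interior point of $\cR$. By \eqref{st}, the tied estimates of the relative age of the root can differ by arbitrarily large factors. For finite $N$, the $N$ peaks persist as local maxima for all nearby data, since they are nondegenerate.

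The distribution $\mu$ is, however, chosen after the data, and the valleys between the peaks can be very shallow. Our examples show that a uniqueness theorem needs a hypothesis on the rates. They do not show that several maxima are frequent in practice.
\end{remark}

\section*{Appendix}

We prove that $\gamma\ln(1/\gamma)\,\Phi(y,n)<2y+\gamma$ for $\frac13\le y\le1$, $0<\gamma\le1$ and $\frac{1+\gamma}4\le n\le\frac12$, with $\Phi$ as in \eqref{Phi}.

As a function of $y$, $\Phi$ is a positive combination of $1/y$, $1$, $y$, $y^2$. It is therefore convex, and it suffices to treat $y=\frac13$ and $y=1$. The function $\Phi$ is also convex in $n$, and
\[
\Phi(\tfrac13,\tfrac14)=\tfrac{143}{54}<\tfrac83,\quad \Phi(\tfrac13,\tfrac12)=\tfrac94,\quad
\Phi(1,\tfrac14)=\tfrac{71}{12}<6,\quad \Phi(1,\tfrac12)=\tfrac{91}{24}<4 .
\]
Since $4n-1\ge\gamma$, we get $\Phi(\frac13,n)\le\frac83-\frac5{12}\gamma$ and $\Phi(1,n)\le6-2\gamma$. The maximum of $\gamma\ln(1/\gamma)-\frac25\gamma$ is $e^{-7/5}<\frac14$. The inequality now follows from
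\begin{align*}
\bigl(\tfrac14+\tfrac25\gamma\bigr)\bigl(\tfrac83-\tfrac5{12}\gamma\bigr)&=\tfrac23+\tfrac{77}{80}\gamma-\tfrac16\gamma^2<\tfrac23+\gamma,\\
\bigl(\tfrac14+\tfrac25\gamma\bigr)(6-2\gamma)&=\tfrac32+\tfrac{19}{10}\gamma-\tfrac45\gamma^2<2+\gamma .
\end{align*}
The last step holds because $8\gamma^2-9\gamma+5$ has no real root.

\end{document}
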